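# Learning latent Markov chains without estimating their distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimulation metrics are a natural loss for representation learning: one looks for a small latent Markov chain, and an encoder into it, that is close to an observed process. Existing optimal-transport methods first estimate this loss, at a cost polynomial in the number of observable states. We show that this step can be skipped. For a finite encoder class $\Lambda$, a one-pass algorithm uses $O(\log|\Lambda|/((1-\gamma)^2\varepsilon^2))$ transitions to find an encoder whose loss is at most three times the best transport cost available to the class, plus $\varepsilon$. The observation space is arbitrary, and no realizability or completeness assumption is made. For a chain with $m$ states, $\widetilde O((m+n^2)/((1-\gamma)^2\varepsilon^2))$ transitions then suffice to find an $n$-state model within a factor $3$ of the best one. This factor is a sharp threshold: every smaller one requires $\widetilde\Omega(mn/\varepsilon^2)$ transitions. If the output model may be larger, the threshold is exactly $2$. A variant of the algorithm runs on a single trajectory without any mixing assumption.

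## 1 Introduction

Replacing a complicated stochastic process by a small Markov model is a basic step in model-based reinforcement learning and system identification. Bisimulation metrics (Desharnais et al., 1999; Ferns et al., 2004) measure what this step loses. They ignore irrelevant details of the observations and control errors in value prediction. For Markov chains, they coincide with bicausal optimal-transport distances (Calo et al., 2024).

Calo et al. (2025) showed how to estimate these distances from sampled transitions. Their algorithm, SOMCOT, solves a linear program (LP) whose variables include an encoder. With $n$ latent states, $m$ observed states and effective horizon $H$, it uses $\widetilde O(H^2nm(n+m)/\varepsilon^2)$ samples and $\Theta(n^2m^2)$ operations per sample. They apply it to encoder learning and model selection. They name infinite state spaces as the main open problem, and the parametrization of the primal variables as the obstacle. Calo et al. (2026) fit latent models by gradient descent with SOMCOT as an inner loop. That method inherits the cost of SOMCOT and has no global guarantee.

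These applications need only an approximate *minimizer* of the distance. We show that finding one is much easier than estimating the distance, and we determine the exact approximation factor at which it becomes easier.

- **Arbitrary observation spaces.** Only the encoder needs to be parametrized. With $O(H^2\log|\Lambda|/\varepsilon^2)$ samples we compete, up to a factor $3$, with the best LP solution whose encoder lies in the convex hull of $\Lambda$. The factor is $2$ if we may output a different latent chain (Theorem 1).
- **Compression.** With $\widetilde O(H^2(m+n^2)/\varepsilon^2)$ samples we find an $n$-state chain within a factor $3$ of the best among *all* $n$-state chains (Theorem 2).
- **Raw trajectories.** The method extends to a single trajectory, with no resets, stationarity or mixing (Theorem 3).
- **Optimality.** Improving either factor requires $\widetilde\Omega(nm/\varepsilon^2)$ samples (Theorem 4). The rate of Theorem 1 is optimal up to a constant. For fixed $H$, the rate of Theorem 2 is optimal up to logarithms (Theorem 5).

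The main technical step is Lemma 1. It shows that suitable dual variables at an observation can be computed from the encoder's output at that observation alone, by solving one static transport problem on the latent space.

In reinforcement learning, latent models are usually trained with a self-prediction loss (Gelada et al., 2019) or a multi-step reward loss (Schrittwieser et al., 2020). Jiang (2024) explains how both break down in stochastic environments: the first has a double-sampling problem, and the second can prefer a wrong model. Positive results rely on realizability, sometimes with a completeness condition (Amortila et al., 2024; Freed et al., 2026). Those works treat control, which we do not. Our benchmark is never larger than the population self-prediction loss, and it can be smaller by a factor $H$.

The factors $3$ and $2$ are familiar from hypothesis selection for a single distribution (Yatracos, 1985; Bousquet et al., 2019, 2021). Optimal rates and fast algorithms are now known for that problem (Aamand et al., 2026; Kale et al., 2026). We take two ideas from Bousquet et al. (2019): searching for a feasible vector of distances that underestimates the true one, and using minimax duality to obtain the factor $2$. The new difficulty is that bisimulation distances are defined recursively through conditional laws, each of which may be sampled at most once. Moreover, a constant factor lost at each level of the recursion would grow exponentially with the horizon.

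Our algorithm follows the pattern of Blackwell (1956) approachability. Kantorovich potentials have been used as witnesses of bisimulation distances between known chains by Rady and van Breugel (2023). Our lower bound on the factors builds on the many-candidate construction of Aamand et al. (2025) and on moment matching, as used in tolerant testing (Canonne et al., 2022).

Section 2 defines the problem and Section 3 develops the algorithm. Sections 4 and 5 state the upper and lower bounds, and Section 6 discusses their limits. The remaining proofs are in the appendices.

**Notation.** We fix $\gamma\in(0,1)$ and write $H=1/(1-\gamma)$. The probability simplex on a finite set $\mathcal X$ is $\Delta_{\mathcal X}$, and $[n]=\{1,\dots,n\}$.

## 2 Preliminaries

Every state of every chain carries an observable label from a fixed compact metric space of diameter at most one. The ground cost $c(x,y)$ is the distance between the labels of $x$ and $y$. Rewards in $[0,1]$ are the standard example. We write $P_x$ for the next-state law of a state $x$.

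The *observed chain* $M_{\mathcal Y}$ has a standard Borel state space $\mathcal Y$, an unknown kernel and an unknown initial law $\nu_0$. A *latent chain* $M_{\mathcal X}$ is finite and known, since it is one of the learner's hypotheses. The bisimulation distance is the unique bounded measurable solution of

$$d(x,y)=(1-\gamma)c(x,y)+\gamma W(P_x,P_y),\tag{1}$$

where $W$ is the optimal transport cost with ground cost $d$. Equivalently, $d(x,y)$ is the least value of $(1-\gamma)\mathbb E\sum_t\gamma^tc(X_t,Y_t)$ over bicausal couplings started at $(x,y)$.

We use two standard facts. First, $d$ takes values in $[0,1]$, and both $d$ and $W$ satisfy the triangle inequality. This follows by gluing couplings at each step of value iteration for (1). Second, let $\mathrm{Lip}$ be the set of $f:\mathcal X\to[-1,1]$ with $f(x)-f(z)\le d(x,z)$ for all $x,z$, and define

$$\Gamma_x(f,u)=\langle P_x,f\rangle+\min_{x'\in\mathcal X}\big(u(x')-f(x')\big).$$

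For any distribution $q$ on the states of any chain, Kantorovich duality gives

$$W(P_x,q)=\max_{f\in\mathrm{Lip}}\ \mathbb E_{y\sim q}\,\Gamma_x\big(f,d(\cdot,y)\big).\tag{2}$$

For $q\in\Delta_{\mathcal X}$, this reads $W(P_x,q)=\max_{f\in\mathrm{Lip}}\langle P_x-q,f\rangle$. The function $\Gamma_x$ is concave and continuous, and it takes values in $[-1,1]$ on $\mathrm{Lip}\times[0,1]^{\mathcal X}$.

An *encoder* is a measurable map $\lambda:\mathcal Y\to\Delta_{\mathcal X}$. Its loss, and the best loss possible for $M_{\mathcal X}$, are

$$D(\lambda)=\mathbb E_{y\sim\nu_0,\,x\sim\lambda(y)}\,d(x,y),\qquad D^*=\mathbb E_{y\sim\nu_0}\min_{x\in\mathcal X}d(x,y).$$

Thus $D^*$ is the distance between the two chains when the latent initial law is chosen optimally. We write $D_n^*$ for the infimum of $D^*$ over all latent chains with at most $n$ states.

As in Calo et al. (2025), the learner receives independent pairs $(Y,Y')$ from the occupancy measure $\nu=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(Y_t,Y_{t+1})$. For every bounded measurable $\psi$, this measure satisfies

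$$(1-\gamma)\,\mathbb E_{\nu_0}\psi=\mathbb E_\nu[\psi(Y)-\gamma\psi(Y')].\tag{3}$$

## 3 Latent models from sample streams

### 3.1 The LP with a fixed encoder

The LP of Calo et al. (2025) has a flow constraint and one causality constraint for each chain. We fix its encoder variable and replace the causality constraint of the latent chain by a penalty.

A *$\lambda$-plan* consists of laws for $(X_0,Y_0)$ and $(X,Y,X',Y')$ with two properties. First, $(Y,Y')\sim\nu$, and the conditional law of $X$ given $(Y,Y')$ is $\lambda(Y)$. Second, for every bounded measurable $\psi$,

$$(1-\gamma)\,\mathbb E\,\psi(X_0,Y_0)=\mathbb E[\psi(X,Y)-\gamma\psi(X',Y')].\tag{4}$$

By (3), these properties imply $Y_0\sim\nu_0$. The *cost* of the plan is

$$\mathbb E\big[c(X,Y)+\gamma H\,W\big(P_X,\mathrm{Law}(X'\mid X,Y)\big)\big].$$

Let $J(\lambda)$ be the infimum of this cost over $\lambda$-plans.

**Proposition 1.**

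1. Every plan has cost at least $\mathbb E\,d(X_0,Y_0)\ge D^*$.
2. Some encoder $\lambda^*$ satisfies $J(\lambda^*)=D^*$.
3. Every encoder satisfies $J(\lambda)\le S(\lambda)$, where
$$S(\lambda)=\mathbb E_{Y\sim\nu,\,X\sim\lambda(Y)}\big[c(X,Y)+\gamma H\,W\big(P_X,\mathbb E[\lambda(Y')\mid Y]\big)\big].$$

The quantity $S$ is the population self-prediction loss. It can be far larger than $J$. Suppose $M_{\mathcal Y}$ has one state with reward $1/2$, and $M_{\mathcal X}$ alternates deterministically between rewards $1/2\pm a$. Then $\min_\lambda J(\lambda)=a$, while $S(\lambda)\ge Ha$ for every $\lambda$.

Write $\|\lambda-\lambda'\|_\nu=\mathbb E_\nu\|\lambda(Y)-\lambda'(Y)\|_1$. Our benchmark for an encoder class $\Lambda$ is

$$\mathrm{OPT}(\Lambda)=\inf_{\lambda}\ \inf_{\lambda'\in\mathrm{conv}\,\Lambda}\big\{J(\lambda)+H\|\lambda-\lambda'\|_\nu\big\},\tag{5}$$

where $\lambda$ ranges over all encoders. Proposition 1 gives

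$$D^*\le\mathrm{OPT}(\Lambda)\le\min\Big\{D^*+H\inf_{\lambda'\in\mathrm{conv}\,\Lambda}\|\lambda^*-\lambda'\|_\nu,\ \ \min_{\lambda\in\Lambda}S(\lambda)\Big\}.\tag{6}$$

### 3.2 A primal-dual method with explicit dual variables

Instead of estimating the vector $d(\cdot,y)$, the algorithm constructs a substitute that is consistent with the geometry of the latent chain. Let $\mathcal V\subset[0,1]^{\mathcal X}$ be the set of vectors $d(\cdot,s)$, where $s$ ranges over the states of all finite chains. We use two compact convex sets, indexed by the approximation factor that they yield:

$$\mathcal U_3=\{u\in[0,1]^{\mathcal X}:u(x)+u(z)\ge d(x,z)\text{ for all }x,z\},\qquad \mathcal U_2=\overline{\mathrm{conv}}\,\mathcal V .$$

**Lemma 1.** Let $\alpha\in\{2,3\}$. For every $w\in\Delta_{\mathcal X}$ there are $u^w\in\mathcal U_\alpha$ and functions $f_x^w\in\mathrm{Lip}$, $x\in\mathcal X$, all measurable in $w$, such that

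$$\langle w,u^w\rangle\le\sum_xw(x)\big[(1-\gamma)c(x,\ell)+\gamma\,\Gamma_x(f_x^w,u')\big]\tag{7}$$

for **every** label $\ell$ and **every** $u'\in\mathcal U_\alpha$. For $\alpha=3$, they are obtained from a maximum-cost coupling of $w$ with itself.

Inequality (7) is a Bellman inequality that holds on average under $w$, whatever the next observation turns out to be. This is why no conditional expectation has to be estimated.

**The residuals.** Let $\lambda_k$ be the encoder in round $k$. With $w=\lambda_k(y)$, put $u_k(\cdot,y)=u^w$ and $f_{k,x,y}=f_x^w$. Define

$$e_k(x;y,y')=u_k(x,y)-(1-\gamma)c(x,y)-\gamma\,\Gamma_x\big(f_{k,x,y},u_k(\cdot,y')\big)\in[-1,2].\tag{8}$$

**The update rule.** The algorithm moves weight toward the encoders that see a large residual.

> **Algorithm 1.** Input: $M_{\mathcal X}$, $\Lambda$, $\alpha$, $K$.
>
> Let $h_1$ be uniform on $\Lambda$, and let $\eta=\frac13\sqrt{8\log|\Lambda|/K}$. For $k=1,\dots,K$:
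> - set $\lambda_k=\sum_{\lambda\in\Lambda}h_k(\lambda)\lambda$;
> - draw $(Y_k,Y_k')\sim\nu$ and compute $g_k=e_k(\cdot;Y_k,Y_k')$;
> - set $h_{k+1}(\lambda)\propto h_k(\lambda)\exp\big(\eta\langle\lambda(Y_k),g_k\rangle\big)$.
>
> Return $\bar u=\frac1K\sum_ku_k$.

**The output.** By convexity, $\bar u(\cdot,y)\in\mathcal U_\alpha$ for every $y$. For $\alpha=3$, the output is the deterministic encoder

$$\hat\lambda(y)=\arg\min_x\bar u(x,y).$$

For $\alpha=2$, we fix the confidence parameter $\delta$ and put

$$\xi=3H\sqrt{\log(|\Lambda|/\delta)/K}.$$

Choose finitely many states whose distance vectors form a $\xi$-net of $\mathcal V$ in the supremum norm. The output chain is the disjoint union of their chains. The output encoder is a measurably chosen distribution $\hat\lambda(y)$ on these states with

$$\mathbb E_{s\sim\hat\lambda(y)}\,d(x,s)\le\bar u(x,y)+\xi\qquad\text{for all }x\in\mathcal X.\tag{9}$$

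For $\alpha=3$, the distances and Kantorovich potentials within $M_{\mathcal X}$ are computed once. Each round then evaluates the encoders at two observations, solves two transport problems on $\mathcal X$, and does $O(|\mathcal X|^3+|\Lambda||\mathcal X|)$ further operations. None of this depends on the size of $\mathcal Y$.

## 4 Analysis

**Theorem 1.** Let $\Lambda$ be a finite class of encoders into $M_{\mathcal X}$, and let $\alpha\in\{2,3\}$. For every observed chain, with probability at least $1-\delta$, the output of Algorithm 1 satisfies

$$D(\hat\lambda)\le\alpha\,\mathrm{OPT}(\Lambda)+6H\sqrt{\frac{\log(|\Lambda|/\delta)}{K}}.$$

The bound involves neither state space, and the approximation factor does not depend on the horizon.

If $|\mathcal X|=n$ and $|\mathcal Y|=m$, we can let $\Lambda$ contain all $n^m$ deterministic encoders. Its convex hull contains every encoder, so $\mathrm{OPT}(\Lambda)=D^*$. The weights factorize over observations, and round $k$ only multiplies the vector $\lambda_k(Y_k)$ entrywise by $\exp(\eta g_k)$ and normalizes it. At constant confidence, loss $3D^*+\varepsilon$ is therefore reached in polynomial time from $O(H^2m\log n/\varepsilon^2)$ samples.

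For continuous $\mathcal Y$, we can use the deterministic encoders that are constant on each of $m$ bins. The binned process need not be Markov. Along refining partitions that generate the Borel sets, (6) and martingale convergence give $\mathrm{OPT}(\Lambda)\to D^*$.

The latent chain can be learned as well.

**Theorem 2.** Let $|\mathcal Y|=m$, $n\ge2$ and $\varepsilon\in(0,1)$. Let $\mathcal N$ be the $\varepsilon/7$-covering number of the label space. From

$$O\Big(\frac{H^2}{\varepsilon^2}\Big(m\log n+n^2\log\frac{Hn}{\varepsilon}+n\log\mathcal N+\log\frac1\delta\Big)\Big)$$

samples, one can find an $n$-state chain and a deterministic encoder into it such that $D(\hat\lambda)\le3D_n^*+\varepsilon$ with probability at least $1-\delta$. If the output may be any finite chain with a stochastic encoder, the factor $3$ can be replaced by $2$.

Next, suppose that we observe one trajectory $Y_1,Y_2,\dots$, and write $\bar Y_t=(Y_1,\dots,Y_t)$. Encoders may now be recurrent, meaning that they map histories to $\Delta_{\mathcal X}$. A process $(X_t)$ *follows* $\lambda$ if $\mathrm{Law}(X_t\mid\bar Y_{t+1})=\lambda(\bar Y_t)$ for all $t$. Let $J_K(\lambda)$ be the infimum over such processes of

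$$\frac1K\sum_{t=1}^K\mathbb E\big[c(X_t,Y_t)+\gamma H\,W\big(P_{X_t},\mathrm{Law}(X_{t+1}\mid X_t,\bar Y_t)\big)\big].$$

The second term vanishes for every bicausal coupling.

**Theorem 3.** For every finite class $\Lambda$ of recurrent encoders, there is an online algorithm that outputs $\hat X_t\in\mathcal X$ after seeing $\bar Y_t$ and satisfies, for every observed chain,

$$\frac1K\sum_{t=1}^K\mathbb E\,d(\hat X_t,Y_t)\le3\min_{\lambda\in\Lambda}J_K(\lambda)+6H\sqrt{\frac{\log|\Lambda|}{K}}+\frac{3H}K .$$

Every process on a standard Borel space is a Markov chain on its histories, so the theorem also covers non-Markov observations.

The proofs rest on the fact that $\bar u$ does not overestimate the cost of a fixed plan whose encoder is close to $\mathrm{conv}\,\Lambda$. It may underestimate that cost badly, but this does no harm.

**Lemma 2.** Fix an encoder $\lambda$, a $\lambda$-plan of cost $C$, and $\lambda'\in\mathrm{conv}\,\Lambda$. With probability at least $1-\delta$,

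$$\mathbb E\,\bar u(X_0,Y_0)\le C+\tfrac32H\|\lambda-\lambda'\|_\nu+\xi,$$

where the expectation is over the plan only.

*Proof of Theorem 1.* Let $\alpha=3$ and $\hat x=\hat\lambda(y)$. For every $x$,

$$d(\hat x,y)\le d(\hat x,x)+d(x,y)\le\bar u(\hat x,y)+\bar u(x,y)+d(x,y)\le2\bar u(x,y)+d(x,y).\tag{10}$$

Take $(x,y)=(X_0,Y_0)$ and average. Lemma 2 and Proposition 1(1) give

$$D(\hat\lambda)\le3\big(C+H\|\lambda-\lambda'\|_\nu\big)+2\xi .$$

For $\alpha=2$, inequality (9) gives $\mathbb E_{s\sim\hat\lambda(y)}d(s,y)\le\bar u(x,y)+\xi+d(x,y)$. The same steps then yield this bound with $2$ in place of $3$.

Finally, take a minimizing sequence in (5) with nonincreasing values. The events on which the corresponding bounds hold decrease to the claimed event, and each has probability at least $1-\delta$. ∎

## 5 Lower bounds

In this section, a learner is any randomized procedure that maps $K$ samples from $\nu$ to a finite chain and a possibly stochastic encoder into it. We assume $\gamma\ge1/2$. The constructions use finite label sets with the discrete metric.

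**Theorem 4.** For every $\kappa\in(0,1)$ there is a constant $C_\kappa$ with the following property. Let $n\ge C_\kappa$, $m\ge C_\kappa n$ and $\varepsilon\le1/(C_\kappa\log^2m)$. There are a latent chain with at most $n$ states, a labelled set $\mathcal Y$ with at most $m$ elements, and a class $\Lambda$ of $\lceil12/\kappa\rceil$ encoders such that, if

$$K\le\frac{nm}{C_\kappa\,\varepsilon^2\log^3m},$$

then every learner satisfies, for some chain on $\mathcal Y$,

$$\mathbb E\,D(\hat\lambda)>(\alpha-\kappa)\,\mathrm{OPT}(\Lambda)+\varepsilon .$$

Here $\alpha=3$ if the learner's output has at most $n$ states, and $\alpha=2$ in general.

Since $\mathrm{OPT}(\Lambda)\ge D^*\ge D_n^*$, both factors in Theorems 1 and 2 are optimal. A method that estimates distances accurately and then minimizes them has factor one, so it is subject to this lower bound.

**Theorem 5.** There is a universal constant $C_0$ such that, for $\varepsilon\le1/C_0$, guaranteeing $\mathbb E\,D(\hat\lambda)\le\varepsilon$ requires the following numbers of samples.

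1. For every $N\ge2$ and some class $\Lambda$ of $N$ encoders, it requires $K\ge H^2\log N/(C_0\varepsilon^2)$, even if $\mathrm{OPT}(\Lambda)=0$ is promised.
2. For $|\mathcal Y|=m\ge n\ge C_0$, it requires $K\ge(m\log n+n^2)/(C_0\varepsilon^2)$, even if $D_n^*=0$ is promised and there are at most $n$ labels.

## 6 Discussion

Up to a factor $3$, learning a representation in bisimulation distance reduces to online cost-sensitive classification over the encoder class. The proof of Lemma 2 uses only the regret of the encoder updates, so any other online learner can be substituted. Below the factor $3$, no learner with a fixed state budget has sample complexity independent of the observation space.

The results have limits. In infinite spaces, $\mathrm{OPT}(\Lambda)$ can exceed $D^*$ when the class contains no good encoder. The search over latent chains in Theorem 2 takes time exponential in $\widetilde O(n^2)$, and we give no efficient implementation for $\alpha=2$. The horizon dependence is shown to be optimal for Theorem 1 but not for Theorem 2. Finally, all guarantees concern the process that generated the data, and they say nothing about other policies in a controlled system.

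## References

- A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal. How fast can you find a good hypothesis? arXiv:2509.03734, 2025.
- A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.
- P. Amortila, D. J. Foster, N. Jiang, A. Krishnamurthy, Z. Mhammedi. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. NeurIPS, 2024.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT, 2019.
- O. Bousquet, M. Braverman, K. Efremenko, G. Kol, S. Moran. Statistically near-optimal hypothesis selection. arXiv:2108.07880, 2021.
- S. Calo, A. Jonsson, G. Neu, L. Schwartz, J. Segovia-Aguas. Bisimulation metrics are optimal transport distances, and can be computed efficiently. NeurIPS, 2024.
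- S. Calo, A. Jonsson, G. Neu, L. Schwartz, J. Segovia-Aguas. Distances for Markov chains from sample streams. arXiv:2505.18005, 2025.
- S. Calo, A. Zhang, J. Segovia-Aguas, A. Jonsson. Differentiating bisimulation metrics: A framework for parametric Markov chain fitting via bicausal optimal transport. arXiv:2609.37239, 2026.
- C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. COLT, 2022.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- J. Desharnais, V. Gupta, R. Jagadeesan, P. Panangaden. Metrics for labeled Markov systems. CONCUR, 1999.
- N. Ferns, P. Panangaden, D. Precup. Metrics for finite Markov decision processes. UAI, 2004.
- B. Freed, V. Singh, D. Zadok, R. Calandra, J. Schneider, H. Choset. Distractor-robust reinforcement learning via variational bisimulation. arXiv:2611.34641, 2026.
- C. Gelada, S. Kumar, J. Buckman, O. Nachum, M. G. Bellemare. DeepMDP: Learning continuous latent space models for representation learning. ICML, 2019.
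- N. Jiang. A note on loss functions and error compounding in model-based reinforcement learning. arXiv:2404.09946, 2024.
- S. Kale, A. Shaeiri, K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.
- A. Rady, F. van Breugel. Explainability of probabilistic bisimilarity distances for labelled Markov chains. FoSSaCS, 2023.
- J. Schrittwieser et al. Mastering Atari, Go, chess and shogi by planning with a learned model. *Nature*, 2020.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## A Plans and dual variables

### A.1 Proof of Proposition 1

(1) Given $(X,Y)$, the state $Y'$ has law $P_Y$. Let $p=\mathrm{Law}(X'\mid X,Y)$. By (1) and the triangle inequality for $W$,

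$$d(X,Y)\le(1-\gamma)c(X,Y)+\gamma W(P_X,p)+\gamma\,\mathbb E[d(X',Y')\mid X,Y].\tag{11}$$

Take expectations and apply (4) with $\psi=d$.

(2) Choose an optimal coupling of $P_x$ and $P_y$, measurably in $(x,y)$. This is possible because the cost depends on $y'$ only through the vector $d(\cdot,y')\in[0,1]^{\mathcal X}$, and optimal couplings for a continuous bounded cost admit a measurable selection (Villani, 2009, Corollary 5.22).

Run the resulting Markov coupling from $Y_0\sim\nu_0$ and $X_0\in\arg\min_xd(x,Y_0)$. Its discounted occupancy measure is a $\lambda^*$-plan for $\lambda^*(Y)=\mathrm{Law}(X\mid Y)$. The penalty vanishes and (11) is an equality, so the cost is $D^*$.

(3) Given the observations, draw $X_0$, $X$ and $X'$ independently from $\lambda(Y_0)$, $\lambda(Y)$ and $\lambda(Y')$. Then (4) follows from (3), and the cost is $S(\lambda)$. ∎

### A.2 Proof of Lemma 1

**The case $\alpha=3$.** Let $\sigma$ maximize $\langle\sigma,d\rangle$ among couplings of $w$ with itself. Averaging with its transpose, we may assume that $\sigma$ is symmetric. By LP duality, there are $a,b\in\mathbb R^{\mathcal X}$ with

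$$a(x)+b(z)\ge d(x,z)\ \text{ for all }x,z,\qquad\langle w,a+b\rangle=\langle\sigma,d\rangle .$$

Taking $z=x$ shows that $a+b\ge0$. Hence $u^w=\min\{1,(a+b)/2\}$ lies in $\mathcal U_3$, and $\langle w,u^w\rangle\le\frac12\langle\sigma,d\rangle$.

Choose $f_{xz}\in\mathrm{Lip}$ with $\langle P_x-P_z,f_{xz}\rangle=W(P_x,P_z)$ and $f_{zx}=-f_{xz}$. For every $u'\in\mathcal U_3$,

$$\begin{aligned}\Gamma_x(f_{xz},u')+\Gamma_z(f_{zx},u')&=W(P_x,P_z)+\min_{x',z'}\big[u'(x')+u'(z')-f_{xz}(x')+f_{xz}(z')\big]\\&\ge W(P_x,P_z),\end{aligned}$$

because $u'(x')+u'(z')\ge d(x',z')\ge f_{xz}(x')-f_{xz}(z')$. Also, $c(x,\ell)+c(z,\ell)\ge c(x,z)$.

Set $f_x^w=\sum_z\sigma(x,z)f_{xz}/w(x)$, or $f_x^w=0$ if $w(x)=0$. By the concavity of $\Gamma_x$ and the symmetry of $\sigma$, the right side of (7) is at least

$$\frac12\sum_{x,z}\sigma(x,z)\big[(1-\gamma)c(x,z)+\gamma W(P_x,P_z)\big]=\frac12\langle\sigma,d\rangle\ge\langle w,u^w\rangle .$$

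**The case $\alpha=2$.** Let $u^w$ minimize $\langle w,u\rangle$ on $\mathcal U_2$. For $f=(f_x)_x\in\mathrm{Lip}^{\mathcal X}$ and a finitely supported distribution $q$ on $\mathcal V$, put

$$F(f,q)=\sum_xw(x)\,\mathbb E_{v\sim q}\Gamma_x(f_x,v).$$

This function is affine in $q$, and it is concave and continuous in $f$ on a compact convex set. Identify $q$ with a distribution on states that realize its support. The minimax theorem (Sion, 1958) and (2) give a tuple $f^w$ with

$$\inf_qF(f^w,q)=\inf_q\max_fF(f,q)=\inf_q\sum_xw(x)W(P_x,q)=:b .$$

For any $\ell$ and $q$, take the disjoint union of the chains involved in $q$ and add a state $s$ with label $\ell$ and $P_s=q$. Since $\langle w,u^w\rangle\le\langle w,d(\cdot,s)\rangle$, equation (1) and the infimum over $q$ give

$$\langle w,u^w\rangle\le(1-\gamma)\sum_xw(x)c(x,\ell)+\gamma b .$$

Moreover, $\sum_xw(x)\Gamma_x(f_x^w,u')\ge b$ for all $u'\in\mathcal V$. Concavity and continuity extend this inequality to $\mathcal U_2$, which proves (7).

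**Measurability.** In both cases, the triples $(w,u,f)$ that satisfy (7) for all $\ell$ and $u'$ form a compact set. The lexicographically smallest $(u,f)$ is therefore a Borel function of $w$. For $\alpha=3$, any deterministic LP solver can be used instead. ∎

## B Analysis

We use the following bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $N$ experts, gains in $[-1,2]$ and step size $\frac13\sqrt{8\log N/K}$, exponential weights has regret at most $3\sqrt{K\log N/2}$ on every sequence of $K$ rounds.

### B.1 Proof of Lemma 2

Apply Lemma 1 with $w=\lambda_k(Y_k)$ and $u'=u_k(\cdot,Y_k')$. It gives $\langle\lambda_k(Y_k),g_k\rangle\le0$ in every round. The regret bound extends to convex combinations of experts, so

$$\sum_k\langle\lambda'(Y_k),g_k\rangle\le3\sqrt{K\log|\Lambda|/2}.$$

The function $e_k$ is determined by the first $k-1$ samples, and each summand lies in $[-1,2]$. By the Hoeffding–Azuma inequality, with probability at least $1-\delta$,

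$$\frac1K\sum_k\mathbb E_\nu\langle\lambda'(Y),e_k(\cdot;Y,Y')\rangle\le\frac{3\big(\sqrt{\log|\Lambda|}+\sqrt{\log(1/\delta)}\big)}{\sqrt{2K}}\le\frac\xi H .$$

Since $|e_k-\frac12|\le\frac32$, replacing $\lambda'$ by $\lambda$ adds at most $\frac32\|\lambda-\lambda'\|_\nu$. Under the plan, we therefore have

$$\frac1K\sum_k\mathbb E\,e_k(X;Y,Y')\le\frac\xi H+\frac32\|\lambda-\lambda'\|_\nu.\tag{12}$$

Now fix $k$ and write $f=f_{k,X,Y}$. In (8), bound the minimum that defines $\Gamma_X$ by its value at $X'$:

$$u_k(X,Y)-\gamma u_k(X',Y')\le(1-\gamma)c(X,Y)+\gamma\big[\langle P_X,f\rangle-f(X')\big]+e_k(X;Y,Y').\tag{13}$$

The function $f$ lies in $\mathrm{Lip}$ and is determined by $(X,Y)$. Given $(X,Y)$, the bracket thus has conditional mean at most $W(P_X,\mathrm{Law}(X'\mid X,Y))$. Taking expectations and using (4),

$$\mathbb E\,u_k(X_0,Y_0)\le C+H\,\mathbb E\,e_k(X;Y,Y').$$

Average over $k$ and apply (12). ∎

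### B.2 Proof of Theorem 2

**Selecting one model.** Let $M_1,\dots,M_I$ be latent chains with state spaces $\mathcal X_i$ and nonempty encoder classes $\Lambda_i$. Put $N=\sum_i|\Lambda_i|$. Run Algorithm 1 with $\alpha=3$ on the disjoint union of the chains, with the class $\bigcup_i\Lambda_i$.

Let $\psi_i(y)=\min_{x\in\mathcal X_i}\bar u(x,y)$. Estimate $\mathbb E_{\nu_0}\psi_i$ by averaging $H(\psi_i(Y)-\gamma\psi_i(Y'))$ over $K$ fresh samples. By (3) and Hoeffding's inequality, with probability at least $1-\delta$ all estimates are accurate to $\xi'=H\sqrt{2\log(2I/\delta)/K}$. Output the model $M_{\hat\imath}$ with the smallest estimate, together with $\hat\lambda(y)=\arg\min_{x\in\mathcal X_{\hat\imath}}\bar u(x,y)$.

A plan for $M_i$ is also a plan for the union, with the same cost, and it satisfies $\psi_i(Y_0)\le\bar u(X_0,Y_0)$. The first two inequalities of (10) give

$$D(\hat\lambda)\le\mathbb E_{\nu_0}\psi_{\hat\imath}+\mathbb E\,\bar u(X_0,Y_0)+\mathbb E\,d(X_0,Y_0)\le2\,\mathbb E\,\bar u(X_0,Y_0)+\mathbb E\,d(X_0,Y_0)+2\xi' .$$

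As in the proof of Theorem 1, it follows that with probability at least $1-2\delta$,

$$D(\hat\lambda)\le3\min_i\mathrm{OPT}(\Lambda_i)+9H\sqrt{\log(2N/\delta)/K},\tag{14}$$

where $\mathrm{OPT}(\Lambda_i)$ is computed within $M_i$. This model-selection bound holds for arbitrary $\mathcal Y$.

**Covering the $n$-state chains.** Put $\varepsilon'=\varepsilon/7$ and $T=\lceil Hn/\varepsilon'\rceil$. Given an $n$-state chain, move each label to an $\varepsilon'$-net. Round each transition row to multiples of $1/T$, changing it by at most $n/T$ in total variation.

Let $a$ be the largest distance between a state and its rounded copy. Using a maximal coupling in (1) gives $a\le(1-\gamma)\varepsilon'+\gamma(a+n/T)$, so $a\le2\varepsilon'$. Rounding therefore increases $D^*$ by at most $2\varepsilon'$.

Let $M_1,\dots,M_I$ be all rounded chains, so $I\le\mathcal N^n(T+1)^{n^2}$. Let $\Lambda_i$ contain all $n^m$ deterministic encoders into $M_i$. Then $\min_i\mathrm{OPT}(\Lambda_i)\le D_n^*+2\varepsilon'$. Choose $K$ so that the last term of (14) is at most $\varepsilon'$, with $\delta/2$ in place of $\delta$. For the factor $2$, apply Theorem 1 to the union with $\alpha=2$. ∎

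### B.3 Proof of Theorem 3

Run two copies of exponential weights, one for odd rounds and one for even rounds, each tuned to its number of rounds. In round $t$, let $w_t$ be the average of the vectors $\lambda(\bar Y_t)$ under the weights of the active copy. Take $u_t=u^{w_t}$ from Lemma 1 with $\alpha=3$, and output $\hat X_t\in\arg\min_xu_t(x)$. The gain of $\lambda$ in round $t$ is $\langle\lambda(\bar Y_t),g_t\rangle$, where

$$g_t(x)=u_t(x)-(1-\gamma)c(x,Y_t)-\gamma\,\Gamma_x(f_x^{w_t},u_{t+1}).$$

This vector becomes available in round $t+1$, before the same copy is used again. For the analysis, we run one extra round to define $u_{K+1}$.

Lemma 1 gives $\langle w_t,g_t\rangle\le0$. Adding the two regret bounds, every $\lambda\in\Lambda$ satisfies

$$\sum_{t\le K}\langle\lambda(\bar Y_t),g_t\rangle\le R:=3\sqrt{K\log|\Lambda|}.$$

Let $(X_t)$ follow $\lambda$, with average cost $C$. Since $g_t$ is a function of $\bar Y_{t+1}$, we have $\mathbb E\,g_t(X_t)=\mathbb E\langle\lambda(\bar Y_t),g_t\rangle$. With $f=f_{X_t}^{w_t}$, which is determined by $(X_t,\bar Y_t)$, the analogue of (13) is

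$$u_t(X_t)-\gamma u_{t+1}(X_{t+1})\le(1-\gamma)c(X_t,Y_t)+\gamma\big[\langle P_{X_t},f\rangle-f(X_{t+1})\big]+g_t(X_t).$$

The left sides sum to at least $(1-\gamma)\sum_{t\le K}u_t(X_t)-1$. Taking expectations gives

$$\sum_{t\le K}\mathbb E\,u_t(X_t)\le KC+H(1+R).$$

Given $(X_t,\bar Y_t)$, the state $Y_{t+1}$ has law $P_{Y_t}$. So (11) holds with this conditioning, and the same summation gives $\sum_{t\le K}\mathbb E\,d(X_t,Y_t)\le KC+H$. Finally, $d(\hat X_t,Y_t)\le2u_t(X_t)+d(X_t,Y_t)$, as in (10). Combine the three bounds and take the infimum over $C$. ∎

## C Lower bounds

### C.1 Hub chains

A *hub chain* has $2A$ absorbing leaves $(i,\pm)$, $i\in[A]$, with distinct labels. Its other states are hubs, which share one further label. Fix $\beta\in(0,1]$. Each hub $y$ has a parameter $\theta^y\in[-1,1]^A$ and moves according to

$$P_y(i,\pm)=\frac{1\pm\beta\theta_i^y}{2A}.$$

The initial law is uniform on the hubs.

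A sample from $\nu$ can be simulated from one hub-to-leaf transition, so we may give the learner $K$ such transitions instead. Each consists of a uniformly random *cell* $(y,i)$ and a sign with mean $\beta\theta_i^y$. Let $\rho$ be $K$ divided by the number of cells.

We can attach to every state $s$ of every finite chain a vector $\theta^s\in[-1,1]^A$ such that, for all hubs $y$,

$$d(s,y)\ge\frac{\gamma\beta}{2A}\|\theta^s-\theta^y\|_1 .\tag{15}$$

To see this, let $q$ be the law of the label reached from $s$ at an independent random time that equals $t\ge1$ with probability $(1-\gamma)\gamma^{t-1}$. Every coupling has cost at least $\gamma\,\mathrm{TV}(q,P_y)$. Taking $\theta_i^s$ to be $A(q(i,+)-q(i,-))/\beta$, clipped to $[-1,1]$, gives (15). Equality holds when $s$ is itself a hub.

### C.2 Two priors with matching moments

**Lemma 3.** Let $0<\tau\le1/6$, let $L\ge1$ be an integer, and put $a=\tau^2/L$. There are random variables $U,U_0\in[-1,1]$ whose first $L$ moments agree and which satisfy

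$$\mathbb E|U_0|\le8\tau a,\qquad\mathbb E|U|\ge(2-4\tau)a,\qquad\mathbb E|U-a|\le(1+10\tau)a .$$

*Proof.* Put $b=\tau/L$, so that $a=\tau b$, and let $E=\{t:1/(4L)\le|t|\le1\}$. Let $p$ be a polynomial of degree less than $L$, with supremum norm $\|p\|$ on $[-1,1]$. Bernstein's inequality gives $|p'|\le2L\|p\|$ on $[-\frac12,\frac12]$. Hence $\|p\|\le\sup_E|p|+\|p\|/2$, and

$$|p(a)-p(-b)|\le2L(a+b)\|p\|\le8\tau\sup_E|p| .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\pi$ on $E$, of total variation norm at most $8\tau$, with $\int p\,d\pi=p(a)-p(-b)$ for all such $p$.

Let $\chi(dt)=a\,\pi(dt)/t$. Then $\int|t|\,d|\chi|\le8\tau a$ and $|\chi|(E)\le32\tau^3\le\tau$. Taking $p(t)=t^{j-1}$ shows that the positive measures

$$\delta_a+\tau\delta_{-b}+\chi^-\qquad\text{and}\qquad\chi^+$$

have the same moments of orders $j=1,\dots,L$. Add mass at zero to bring each to total mass $1+2\tau$, and normalize. These are the laws of $U$ and $U_0$.

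The first two bounds follow directly. For the third, $\chi^-$ and the mass added at zero have total mass $\tau$, so

$$\mathbb E|U-a|\le\tau(a+b)+8\tau a+\tau a=(1+10\tau)a.\qquad∎$$

### C.3 Proof of Theorem 4

**Parameters.** Set

$$G=\Big\lceil\frac{12}\kappa\Big\rceil,\quad\tau=\frac{\kappa}{200G},\quad r=\Big\lfloor\log_G\frac n2\Big\rfloor,\quad B=\Big\lfloor\frac n{4rG}\Big\rfloor,\quad L=\lceil5\log_2m\rceil,\quad a=\frac{\tau^2}L .$$

We use $A=rGB$ coordinates, divided into blocks $(i,j)\in[r]\times[G]$ of size $B$. Write $\|\theta\|=\|\theta\|_1/B$ and $\omega=\gamma\beta/(2rG)$. Then (15) reads $d(s,y)\ge\omega\|\theta^s-\theta^y\|$.

Choose $\beta$ so that $\omega a\kappa/2=\varepsilon$. This gives $\beta=O_\kappa(rL\varepsilon)$, so $\beta\le1$ when $C_\kappa$ is large.

**The latent chain.** For a word $z\in([G]\cup\{*\})^r$, let $v_z$ equal $a$ on the blocks $(i,z_i)$ with $z_i\ne*$, and zero elsewhere. The latent chain consists of the leaves and one hub with parameter $v_z$ for each $z\in[G]^r$. It has $2A+G^r\le n$ states.

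Call a word a *core* if it contains exactly one $*$. Distinct cores satisfy $\|v_z-v_{z'}\|\ge2a$. There are $rG^{r-1}\ge rn/(2G^2)$ cores, which is at least $Gn$ when $C_\kappa$ is large.

**The observed chain.** Select $Gn$ cores and assign $\lfloor m/(2Gn)\rfloor$ observed hubs to each. There are then at most $m$ states and at least $mn/32$ cells. For a hub $y$, let $z(y)$ be its core and $i(y)$ the position of the $*$. For $j\in[G]$, the encoder $\phi_j$ fixes the leaves and sends $y$ to the latent hub obtained by replacing $*$ with $j$. Let $\Lambda=\{\phi_1,\dots,\phi_G\}$.

Draw $j^*$ uniformly from $[G]$. Outside the blocks $(i(y),\cdot)$, set $\theta^y=v_{z(y)}$. Fill block $(i(y),j^*)$ with copies of $U$, and the other blocks $(i(y),j)$ with copies of $U_0$. All copies are independent.

The hubs have occupancy $1-\gamma$, and distinct leaves are at distance one. Hence $S(\phi_j)$ is the average over hubs $y$ of $\gamma\,\mathrm{TV}(P_{\phi_j(y)},P_y)$. By (6) and Lemma 3,

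$$\mathbb E\,\mathrm{OPT}(\Lambda)\le\mathbb E\,S(\phi_{j^*})=\omega\big(\mathbb E|U-a|+(G-1)\mathbb E|U_0|\big)\le\omega a(1+10G\tau).\tag{16}$$

**The data do not reveal $j^*$.** Let $\mathbb P_j$ be the law of the data given $j^*=j$. Let $\mathbb P_0$ be the law when all random entries are copies of $U_0$. Conditionally on the sequence of sampled cells, the signs in different cells are independent.

Consider a cell with $N$ samples. Relative to the uniform law on $\{\pm1\}^N$, the density of its signs has Fourier coefficient $\beta^k\,\mathbb E\,U^k$, or $\beta^k\,\mathbb E\,U_0^k$, at each set of size $k$. By Parseval's identity, the two laws are within total variation distance

$$\Big(\sum_{k>L}\binom Nk\beta^{2k}\Big)^{1/2}.$$

The count $N$ is binomial with mean $\rho$, so $\mathbb E\binom Nk\le\rho^k/k!\le(e\rho/k)^k$. For large $C_\kappa$, the assumption on $K$ gives $\rho\beta^2\le L/(4e)$. By Jensen's inequality, the expected distance for one cell is then at most $2^{-L}$. Summing over at most $m^2$ cells gives

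$$\mathrm{TV}(\mathbb P_j,\mathbb P_0)\le m^{-3}.$$

**The loss.** Let $y$ be a uniform hub, let $s\sim\hat\lambda(y)$, and put $\zeta=\theta^s-v_{z(y)}$. Write $\|\cdot\|_{(j)}$ for the contribution of block $(i(y),j)$ to $\|\cdot\|$. The triangle inequality gives

$$\|\theta^s-\theta^y\|\ge\|\theta^y\|_{(j^*)}-\sum_{j\ne j^*}\|\theta^y\|_{(j)}+\big(\|\zeta\|-2\|\zeta\|_{(j^*)}\big).$$

For fixed $j^*$, the last term depends only on the data and independent randomness, and it lies in an interval of length $3rG$. Computing its mean under $\mathbb P_0$ instead of $\mathbb P_{j^*}$ therefore changes that mean by at most $3rGm^{-3}$. For large $C_\kappa$, this is at most $G\tau a$. Averaging over $j^*$ and using Lemma 3,

$$\frac{\mathbb E\,D(\hat\lambda)}\omega\ge(2-13G\tau)a+\Big(1-\frac2G\Big)\mathbb E_0\|\zeta\| .$$

The last term is nonnegative, which is all we need for $\alpha=2$.

Now suppose that the output has at most $n$ states. Each vector $\theta^s$ is at distance less than $a$ from at most one core vector. So at most $n$ of the $Gn$ selected cores have an output state that close, and $\mathbb E_0\|\zeta\|\ge(1-1/G)a$. In both cases,

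$$\mathbb E\,D(\hat\lambda)\ge\omega a\,(\alpha-3/G-13G\tau).$$

Together with (16), this gives

$$\mathbb E\big[D(\hat\lambda)-(\alpha-\kappa)\mathrm{OPT}(\Lambda)\big]\ge\omega a\,(\kappa-3/G-43G\tau)>\frac{\omega a\kappa}2=\varepsilon .$$

Some realization of the prior therefore satisfies the claimed inequality. ∎

### C.4 Proof of Theorem 5

**Part 1.** Put $T=\lceil H\rceil$ and $\beta=1024\varepsilon/H$, so that $\beta T\le1$ for large $C_0$. Identify the alphabet $\{\pm1\}^N$ with $\{0,\dots,2^N-1\}$, and let $q_i(b)=2^{-N}(1+\beta b_i)$ for $i\in[N]$. Distinct $q_i$ are at total variation distance $\beta/2$. Each has relative entropy at most $\beta^2$ from the uniform law.

Take a prime $p>2^{NT}$, and let $\mathcal Y=\mathbb Z_p$ with distinct labels and uniform $\nu_0$. Chain $i$ moves from $y$ to $2^Ny+b \bmod p$, where $b\sim q_i$. The latent chain is the disjoint union of these $N$ chains, and $\phi_i$ sends $y$ to its copy in chain $i$. If chain $i$ is observed, then $S(\phi_i)=0$, so $\mathrm{OPT}(\Lambda)=0$.

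Each letter $b$ acts as a permutation of $\mathcal Y$. A sample therefore consists of a uniform state and one independent letter. The data carry at most $K\beta^2$ nats of information about a uniformly random $i$.

Consider a bicausal coupling of chains $i\ne j$ started at the same state. While the two chains agree, their next letters differ with conditional probability at least $\beta/2$. Distinct words of the same length $t\le T$ lead to distinct states. Since $\gamma^T\ge1/8$,

$$d(\phi_i(y),\phi_j(y))\ge\sum_{t=1}^T(1-\gamma)\gamma^t\big(1-(1-\beta/2)^t\big)\ge\frac1{8H}\sum_{t=1}^T\frac{t\beta}4\ge\frac{H\beta}{64}=16\varepsilon .$$

By the triangle inequality, any output has loss below $8\varepsilon$ on at most one of the $N$ chains. By Markov's inequality, a learner with expected loss at most $\varepsilon$ thus identifies $i$ with probability at least $7/8$. Fano's inequality gives $K\beta^2\ge\frac14\log N$, which proves the claim.

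**Part 2.** Use a hub chain with $\beta=8\varepsilon/\gamma\le1/2$ and independent uniform signs $\theta_i^y\in\{\pm1\}$. The laws of the data given $\theta_i^y=1$ and $\theta_i^y=-1$ have relative entropy at most $4\rho\beta^2$. If $\rho\beta^2\le1/8$, Pinsker's inequality shows that every estimate of $\theta_i^y$ has expected absolute error at least $1/2$. Then (15) gives $\mathbb E\,D(\hat\lambda)\ge\gamma\beta/4=2\varepsilon$. A successful learner therefore needs $\Omega(1/\varepsilon^2)$ samples per cell.

First take $A=\lfloor\log_2n\rfloor-1$ and $m-2A$ hubs. There are $\Omega(m\log n)$ cells. The leaves, together with one hub for each of the $2^A$ sign vectors, form an exact latent model with at most $n$ states.

Next take $A=\lfloor n/4\rfloor$ and $\lfloor n/2\rfloor$ hubs, leaving the other states of $\mathcal Y$ unreachable. There are $\Omega(n^2)$ cells, and the reachable part of the chain has at most $n$ states.

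In both constructions $D_n^*=0$. The larger of the two lower bounds gives the claim. ∎
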